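\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Resonance in the Non-Adaptive Search and Rescue Game on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Hider places $k\ge2$ targets on a circle of unit length. A Searcher, who fixes an expanding search in advance and survives until time $t$ with probability $p^t$, tries to find them all. When the payoff is the search time, it is optimal to space the targets evenly and rotate them at random. We ask for which $p$ this remains optimal. It does whenever $\log(1/p)$ is at most $8k/5$ or, for $k>14$, at most $k\sqrt{k-14}$, and in this range we solve the game. For large $k$, even spacing first fails when $\log(1/p)$ is of order $k^{3/2}$, but it becomes optimal again at a sequence of resonant values extending to order $k^2$. The set of $p$ for which it is optimal has at least $\sqrt{k/8}-O(1)$ connected components. We also find the value to within a factor $1+O(k^{-1/2})$, uniformly in $p$, and show that the supremum over $p$ of the ratio of the adaptive to the non-adaptive value is $k/e+O(\log k)$.
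\end{abstract}

\section{Introduction}

In the {\em search and rescue game} of \citet{L20}, a Searcher looks for targets in terrain that may put an end to her search. She wants to maximize the probability of recovering every target, and a Hider, who chooses their positions, wants to minimize it. On a network she uses {\em expanding search} \citep{AL13}: the searched region grows continuously from a root, and crossing it again is free and safe.

\citet{LX22} studied the game on cycles. In their continuous model, $k$ targets lie on a circle of unit length and the Searcher survives until time $t$ with probability $p^t$. They solved the game for an {\em adaptive} Searcher, who may react to what she finds. For a {\em non-adaptive} Searcher they gave upper and lower bounds on the value, whose ratio is unbounded as $p\to0$. We know of no later improvement. Their upper bound comes from {\em even spacing}, which puts the targets at the vertices of a randomly rotated regular $k$-gon. \citet{L13} had shown this strategy to be optimal when the payoff is the search time.

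Lidbetter and Xie observed that in the adaptive game danger has no effect on optimal play. This suggests a question about the non-adaptive game: {\em at which levels of danger should the Hider abandon even spacing?} One might expect the answer to be ``at all levels'', or ``beyond some threshold''. For large $k$ it is neither. Even spacing stays exactly optimal until $\log(1/p)$ is of order $k^{3/2}$. After that it loses and regains optimality many times, according to how well a certain natural length, which depends on $p$, divides the circumference.

For search games in general we refer to \citet{AG03}. The search and rescue game has been extended to partial orders by \citet{BF23} and to quiz show games by \citet{YLB26}. Closer to our methods is the booby trap game of \citet{LL}, in which one player picks a connected set and hopes that it misses the other's points. \citet{R26} describes the value of the one-trap game through weighted families of sets that cover every point equally. We use the same covering idea, but our Searcher must pick a whole nested family of intervals, and this is the main difficulty. Our divisibility condition also recalls complete mixability \citep{WW11}, where identically distributed random variables are coupled to have a constant sum. There is no nesting constraint in that problem.

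Section~\ref{sec:prelim} sets up the game and gives one tool for each player. Section~\ref{sec:moderate} solves the game when $\log(1/p)$ is at most about $k^{3/2}$, using searches that change direction at most once. Section~\ref{sec:res} shows how even spacing fails and recovers beyond this range. Section~\ref{sec:approx} gives strategies for small $p$ that are asymptotically optimal as $k\to\infty$, and compares adaptive with non-adaptive search. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and $p\in(0,1)$. The Hider chooses a set $H$ of $k$ points on a circle of unit length. The Searcher chooses nested connected sets $S(t)$, $0\le t\le1$, where $S(t)$ contains the root and has length $t$. We take these sets to be closed, which can only help her. The payoff is $p^T$, where $T$ is the first time at which $H\subseteq S(T)$.

We rescale the circle to have length $k$, cut it at the root to obtain $[0,k]$, and measure danger by
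\[
\theta=\frac{\log(1/p)}{k}.
\]
When length $l$ remains unsearched, the unsearched set is an open interval $I(l)=(\alpha(l),\beta(l))$ of length $l$. Here $\alpha$ is non-increasing and $\beta$ is non-decreasing. We identify a search with the family $I$. If $l$ is the largest length for which $I(l)$ misses $H$, the payoff is $pe^{\theta l}$. Equivalently, it is
\begin{equation}\label{eq:payoff}
P(I,H)=p+p\int_0^k\theta e^{\theta l}\,\mathbf 1\{I(l)\cap H=\emptyset\}\,dl .
\end{equation}
The searches form a compact metric space under uniform convergence of $\alpha$, and $P$ is bounded and upper semicontinuous in $I$. By the minimax theorem of \citet{AG88}, such a game has a value in mixed strategies. We call it $V$.

The even spacing strategy $h^*$ hides the targets at $x,x+1,\dots,x+k-1$, with $x$ uniform on $[0,1]$. The following is known.

\begin{theorem}[\citealp{LX22}, Section 5]\label{thm:LX}
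Every non-adaptive search has expected payoff
\[
U=\frac{p(e^\theta-1)}{\theta}=\frac{k(p-p^{1-1/k})}{\log p}
\]
against $h^*$, and $p^{1-1/(2k)}\le V\le U$. The adaptive game has value $p^{k/(k+1)}$.
\end{theorem}

Thus $h^*$ is optimal if and only if $V=U$.

Put $q=e^{-\theta}$ and $c=\theta/(1-q)$, so that $c>1$ and $c-\theta=cq\in(0,1)$. Let $L$ be a random variable with density $\nu(l)=cqe^{\theta l}$ on $[0,1]$, and let $\mu=\E L$. Integration gives
\begin{equation}\label{eq:moments}
\mu=\frac{c-1}{\theta}=1-\frac1\theta+\frac{cq}{\theta},\qquad
\E L^2=\frac{c-2\mu}{\theta},\qquad
\Var L=\frac{1-c^2q}{\theta^2}<\frac1{\theta^2}.
\end{equation}
We write $S_n$ for a sum of $n$ independent copies of $L$, and $\nu^{*n}$ for its density.

\begin{lemma}\label{lem:cover}
Let $I$ be a random search, independent of $L$, such that $\Pr(x\in I(L))$ is the same for all $x\in(0,k)$. Then $I$ is optimal and $V=U$.
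\end{lemma}
\begin{proof}
Integrating over $x$ shows that the common probability is $\mu/k$. So $I(L)$ misses any given $H$ with probability at least $1-\mu$. Keeping only $l\le1$ in~\eqref{eq:payoff}, the expected payoff is at least $p+p(e^\theta-1)(1-\mu)=U$.
\end{proof}

For the Hider we use systematic sampling \citep{M49}. Let $G$ be continuous and strictly increasing, with $G(k)-G(0)\le k$. The strategy $h_G$ draws $z$ uniformly from $[0,1]$ and puts a target at each $x\in(0,k)$ with $G(x)-z\in\mathbb Z$. Any unused targets are placed arbitrarily. For a search $I$ and a function $g$, write $g[l]=g(\beta(l))-g(\alpha(l))$.

\begin{lemma}\label{lem:hider}
Let $I$ be a search. Its expected payoff against $h_G$ is at most
\begin{equation}\label{eq:hG}
p+p\int_0^k\theta e^{\theta l}(1-G[l])^+\,dl .
\end{equation}
Moreover, if $g'$ is $A$-Lipschitz and $\Lambda$ is a random variable in $[0,k]$, then, with $x=\E\alpha(\Lambda)$,
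\begin{equation}\label{eq:average}
\E g[\Lambda]\ge g(x+\E\Lambda)-g(x)-\tfrac12A\Var\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
The interval $I(l)$ contains a target with probability at least $\min(1,G[l])$, which gives~\eqref{eq:hG}. For~\eqref{eq:average}, expand $g$ to first order about the means of $\alpha(\Lambda)$ and $\beta(\Lambda)$. The total expected error is at most $\frac12A(\Var\alpha(\Lambda)+\Var\beta(\Lambda))$. Since $\alpha$ and $\beta$ are monotone in opposite directions, their covariance is non-positive. So the two variances sum to at most $\Var\Lambda$.
\end{proof}

\section{Searching in Moderate Danger}\label{sec:moderate}

\subsection{Searches with one change of direction}

Let $\sigma_y^+$ be the search that goes clockwise as far as $y$ and then anticlockwise from the root. For $y\le k-1$ and $l\le1$ it has $I(l)=(y,y+l)$. Let $\sigma_y^-$ go anticlockwise as far as $y$ and then clockwise, so that $I(l)=(y-l,y)$ for $y\ge1$ and $l\le1$. We will mix these searches so as to satisfy Lemma~\ref{lem:cover}, encoding the weights in a single function. Identities and inequalities between densities are understood almost everywhere.

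Define commuting operators $T^\pm g(x)=\E g(x\pm L)$, and let
\[
Q(x)=\theta x(c-1-cx).
\]
On $[0,1]$ this concave function has maximum $Q_{\max}=\theta(c-1)^2/(4c)$ and minimum $-\theta$. We call a bounded measurable function $W$ on $[0,k]$ {\em admissible} if $W=Q$ on $[0,1)$ and
\[
a:=1+T^+W-W\ge0\ \text{ on }(0,k-1),\qquad b:=1+T^-W-W\ge0\ \text{ on }(1,k).
\]
We call it {\em symmetric} if $W(x)=W(k-x)$.

The choice of $Q$ is explained by the following calculation. Put $K=2\mu c\theta$ and
\begin{gather*}
v_0(x)=(x-q/\theta)\mathbf 1_{x\ge0},\qquad v_1(x)=(x-1+1/\theta)\mathbf 1_{x\ge1},\\
\rho(x)=(q/\theta)\bigl(1+c\min(x,1)\bigr)\mathbf 1_{x\ge0}.
\end{gather*}
Then
\begin{equation}\label{eq:key}
T^+v_1=v_0+\rho,\qquad T^-v_0=v_1-\rho+\frac{\nu}{c\theta}.
\end{equation}
Indeed, for $0<x<1$ the left sides integrate to $cx/\theta$ and $(q/\theta)(e^{\theta x}-1-cx)$. For $x>1$ the identities follow from~\eqref{eq:moments}, and for $x<0$ every term vanishes.

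If $W=Q$ on $[0,1)$, write $W=Q+KR$, where $R=0$ on $(-\infty,1)$. By~\eqref{eq:moments}, $1+T^+Q-Q=-K(x-q/\theta)$ and $1+T^-Q-Q=K(x-1+1/\theta)$. Hence
\begin{equation}\label{eq:ab}
a=K(T^+R-R-v_0),\qquad b=K(T^-R-R+v_1).
\end{equation}
These formulas extend $a$ by zero to $x<0$ and $b$ by zero to $x<1$. Together with~\eqref{eq:key} they give
\begin{equation}\label{eq:balance}
a-T^-a-b+T^+b=2\mu\nu\qquad\text{on }(0,k-1),
\end{equation}
because the terms in $R$ cancel.

\begin{lemma}\label{lem:potential}
If there is a symmetric admissible function $W$, then $V=U$. An optimal Searcher strategy is obtained by normalizing the following weights: $2\mu$ on each of $\sigma_0^+$ and $\sigma_k^-$, density $a(y)$ on $\sigma_y^+$ for $0<y<k-1$, and density $b(y)$ on $\sigma_y^-$ for $1<y<k$.
\end{lemma}
\begin{proof}
The function $\Pr(x\in I(L))$ is absolutely continuous on $(0,k)$ and symmetric about $k/2$. For $0<x<k-1$ it is proportional to
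\[
2\mu\Pr(L>x)+\int_0^xa(y)\Pr(L>x-y)\,dy+\int_x^kb(y)\Pr(L>y-x)\,dy .
\]
The derivative of this is $-2\mu\nu+a-T^-a-b+T^+b$, which vanishes by~\eqref{eq:balance}. Since $k-1\ge k/2$, Lemma~\ref{lem:cover} applies.
\end{proof}

Symmetry can be replaced by an inequality.

\begin{lemma}\label{lem:glue}
Suppose $W$ is admissible and $W(x)\ge W(k-x)$ on some interval $[z,z+1)\subseteq[0,k/2]$. Then $V=U$.
\end{lemma}
\begin{proof}
Define $W^*(x)$ to be $W(x)$ for $x<z$, $\max\{W(x),W(k-x)\}$ for $z\le x\le k-z$, and $W(k-x)$ for $x>k-z$. This function is symmetric. It equals $W$ on $[0,z+1)$ and is at least $W$ on $[0,k-z]$. So the admissibility inequalities pass from $W$ to $W^*$ at any $x\le k-z-1$ with $W^*(x)=W(x)$. Every other point is the reflection of such a point, and reflection interchanges the two inequalities. Hence $W^*$ is admissible, and Lemma~\ref{lem:potential} applies.
\end{proof}

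\subsection{The value of the game}

We need an explicit rate of convergence for the renewal density $u=\sum_{n\ge1}\nu^{*n}$. The proof uses the standard residue expansion for delay equations \citep{BC63}.

\begin{lemma}\label{lem:renewal}
If $x\ge c^2/5+4$, then $2\mu u(x)\ge9/5$.
\end{lemma}
\begin{proof}
The Laplace transform of $u$ is
\[
\hat u(s)=\frac{\hat\nu(s)}{1-\hat\nu(s)}=\frac{c(q-e^{-s})}{D(s)},\qquad D(s)=s-c+ce^{-s}.
\]
The real zeros of $D$ are $\theta$, where the singularity is removable, and $0$, where the residue is $1/\mu$. A non-real zero has $\hat\nu(s)=1$, so it has the form $-r\pm it$ with $r,t>0$. It satisfies $ce^r\cos t=c+r$ and $ce^r\sin t=t$. Therefore
\[
t^2=c^2e^{2r}-(c+r)^2,\qquad t-\arctan\frac{t}{c+r}=2\pi j
\]
for some integer $j$. Since $c>1$, the first equation makes $r$ increase with $t$, and the left side of the second is then positive and strictly increasing in $t$. So $j\ge1$, and each $j$ gives at most one conjugate pair. For that pair $t>2\pi j$, and so $e^{2r}\ge1+j^2y$, where $y=(2\pi/c)^2$. The pole is simple, and its residue $(s-\theta)/(s+1-c)$ has modulus at most $1+1/(2\pi)$.

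For $x>1$ the function $u$ is locally Lipschitz, so Laplace inversion applies. Close the contour to the left along the lines $\operatorname{Im}s=\pm(2m+1)\pi$. On these lines $|D(s)|\ge|\operatorname{Im}s|$, so their contribution tends to $0$ as $m\to\infty$. The far left side contributes nothing, because $\hat u$ is bounded there. Summing residues gives
\[
|u(x)-1/\mu|\le2\Bigl(1+\frac1{2\pi}\Bigr)\sum_{j\ge1}(1+j^2y)^{-x/2}.
\]
Let $B=(1+y)^{x/2}$. By convexity, $(1+j^2y)^{x/2}\ge j^2(B-1)$. From $\log(1+y)\ge2y/(2+y)$ we get
\[
\log B\ge\frac{x}{1+c^2/(2\pi^2)}\ge\frac{2\pi^2}{5},
\]
so $B>49$. The error is thus at most $2(1+1/(2\pi))(\pi^2/6)/48<1/10$. The result follows because $\mu<1$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $k\ge2$, and suppose that $\theta\le8/5$ or $\theta^2\le k-14$. Then
\[
V=\frac{k(p-p^{1-1/k})}{\log p}.
\]
Even spacing is optimal for the Hider, and the Searcher has an optimal strategy that changes direction at most once.
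\end{theorem}
\begin{proof}
\textbf{Case 1: $\theta\le8/5$ and $k=2$.} Let $W=Q$ on $[0,1]$, and extend it symmetrically. Then $KR(x)=2\theta(c+1)(x-1)^+$, and~\eqref{eq:ab} gives
\[
\tfrac12\theta a(x)=c(c+1)e^{-\theta x}+2c\theta x-2c-\theta(c-1).
\]
The minimum of the right side over all real $x$ is
\[
2c\log\frac{c+1}2-\theta(c-1)\ge(c-1)\Bigl(\frac{4c}{c+3}-\theta\Bigr).
\]
This is non-negative when $\theta\le1+3e^{-\theta}$, which holds for $\theta\le8/5$. Since $b(x)=a(2-x)$, Lemma~\ref{lem:potential} applies.

\textbf{Case 2: $\theta\le8/5$ and $k\ge3$.} Let $W$ be symmetric, equal to $Q$ on $[0,1)$ and to $0$ on $[1,k-1]$. An open unit interval meets at most one of the two end pieces. Also $\nu\le c$, and the negative part of $Q$ has integral $\theta(3c-1)/(6c^2)$ over $[0,1]$. So $a$ and $b$ are both at least
\[
1-\theta\Bigl(\frac{(c-1)^2}{4c}+\frac12-\frac1{6c}\Bigr).
\]
Here $1<c<2.01$, so the bracket is less than $0.55$. Thus $W$ is admissible and Lemma~\ref{lem:potential} applies.

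\textbf{Case 3: $\theta>8/5$ and $k\ge\theta^2+14$.} Let $W_0=Q+K\sum_{j\ge0}(T^-)^jv_1$, which is locally bounded. For this function $b=0$, by~\eqref{eq:ab}. Then~\eqref{eq:balance} is the renewal equation, so $a=2\mu u$.

The equation $b=0$ says that $W_0(x)=1+\E W_0(x-L)$ for $x\ge1$. Iterate it up to the first index $\tau$ with $x-S_\tau<1$. Since $S_\tau\le x$, Wald's identity gives
\[
W_0(x)=\E\tau+\E Q(x-S_\tau)\le x/\mu+Q_{\max}.
\]
Now put $x_1=c^2/5+5$ and $W(x)=W_0(x)-\frac9{5\mu}(x-x_1)^+$. This change does not decrease $b$. It decreases $a$ by at most $9/5$, and only where $x\ge x_1-1$. So $W$ is admissible by Lemma~\ref{lem:renewal}. On $[k-1,k]$,
\[
\mu W\le\tfrac95x_1-\tfrac45(k-1)+\tfrac14(c-1)^2 .
\]
The right side is at most $-(c-1)=-\mu\theta$ provided that $k\ge(61c^2+50c+905)/80$. For $\theta>8/5$ we have $c<\theta+1/2$, so this last expression is less than
\[
0.7625\,\theta^2+1.3875\,\theta+11.82<\theta^2+14 .
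\]
Hence $W(k-x)\le-\theta\le W(x)$ for $x\in[0,1)$, and Lemma~\ref{lem:glue} applies with $z=0$.
\end{proof}

For $k=2$ the theorem covers all $p\ge e^{-3.2}\approx0.041$. This includes $p\approx0.065$, where Lidbetter and Xie found their bounds to be furthest apart.

\section{Resonance}\label{sec:res}

Informally, an even cover of $[0,k]$ by the intervals $I(L)$ must lay them end to end. Each step has mean $\mu$ and variance about $1/\theta^2$, and about $k$ steps are needed. When $k/\theta^2$ is small, the steps cannot absorb much of the remainder left on dividing $k$ by $\mu$. This section shows that the remainder does matter.

\subsection{Where even spacing fails}

\begin{theorem}\label{thm:fail}
Let $y$ be the fractional part of $k/\mu$. If $y(1-y)>2k/(\theta^2\mu^3)$, then $V<U$.
\end{theorem}
\begin{proof}
Let $s$ be a $\mu$-periodic function with $s'(x)=|x-y\mu/2|-\mu/4$ for $|x-y\mu/2|\le\mu/2$. Then $s'$ is $1$-Lipschitz and
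\[
s(k)-s(0)=s(y\mu)-s(0)=-\mu^2y(1-y)/4 .
\]
Put $\gamma=\mu^2y(1-y)/(4k)$ and $g(x)=s(x)+\gamma x$, so that $g(k)=g(0)$. By~\eqref{eq:average} and periodicity, every search satisfies
\[
\E g[L]\ge\gamma\mu-\frac1{2\theta^2}=:\eta ,
\]
and $\eta>0$ by hypothesis.

For small $\varepsilon>0$, let the Hider use $h_G$ with $G(x)=x+\varepsilon g(x)$. With $B=2\max_{[0,k]}|g|$, we have
\[
(1-G[l])^+\le(1-l-\varepsilon g[l])\mathbf 1_{l\le1}+\varepsilon B\,\mathbf 1_{|l-1|\le\varepsilon B}.
\]
By~\eqref{eq:hG}, the payoff is at most $U-\varepsilon\eta p(e^\theta-1)+O(\varepsilon^2)$, uniformly over all searches. This is less than $U$ for small $\varepsilon$.
\end{proof}

In extreme danger, even spacing always fails.

\begin{proposition}\label{prop:extreme}
If $\theta>k+1$, then $V<U$ and $V<e\,p^{k/(k+1)}/(k+1)$.
\end{proposition}
\begin{proof}
Put $d=k/(k+1)+1/\theta<1$ and $w=(k+1)/\theta$, so that $d-w=k-kd>0$. The Hider draws $x$ uniformly from $[d-w,d]$ and uses $x,x+d,\dots,x+(k-1)d$. These are all the points of $x+d\mathbb Z$ in $(0,k)$. So an interval of length $l$ misses them with probability at most $\min\{1,(d-l)^+/w\}$. By~\eqref{eq:payoff},
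\[
V\le\frac1w\int_{d-w}^dpe^{\theta l}\,dl=\bigl(1-e^{-(k+1)}\bigr)\frac{e\,p^{k/(k+1)}}{k+1}.
\]
With $t=\theta/(k+1)$, the ratio of this bound to $U$ is $te^{1-t}(1-e^{-(k+1)})/(1-e^{-\theta})<1$.
\end{proof}

\subsection{Where even spacing recovers}

We call $\theta$ {\em resonant} if $k/\mu$ is an integer.

\begin{theorem}\label{thm:res}
There is an absolute constant $C$ such that $V=U$ whenever $\theta$ is resonant and $\theta\le k/C$.
\end{theorem}
\begin{proof}
Any bounded range of $\theta$ is covered by Theorem~\ref{thm:exact} once $C$ is large enough. So we assume throughout that $\theta$ exceeds a suitable absolute constant. We will build an admissible function which, beyond distance $O(\theta)$ from the root, is an even $\mu$-periodic function plus a decreasing linear one. Put
\[
Y=L-\mu,\quad \Delta=cq/\theta,\quad \varepsilon=q^{3/2},\quad n=\lceil12\theta\rceil+1,\quad N=An,
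\]
where the integer $A$ is a large absolute constant chosen in Step~2.

\textbf{Step 1: an almost convex function.} Let $v_j=(T^-)^{j-1}v_1$ for $1\le j\le n+1$, and let $g(y)=v_{n+1}(y+(n+1)\mu)$. We claim that
\begin{equation}\label{eq:almost}
\E g(y\pm Y)\ge g(y)-\varepsilon,\qquad g(y)\ge y^+-\varepsilon .
\end{equation}
With $\varphi=\nu^{*n}$, we have $v_{n+1}''(x+1)=\varphi(x)+\varphi'(x)/\theta$. Also $\varphi(n-t)=c^ne^{-\theta t}w(t)$, where $w$ is the density of a sum of $n$ independent uniform variables on $[0,1]$. The ratio of $w(t)$ to $t^{n-1}/(n-1)!$ is the probability that a uniform point of the simplex $\{z\ge0:\sum z_i=t\}$ has all coordinates at most $1$. So this ratio is non-increasing and at most $1$. Writing $\tau=\theta t$, it follows that at the point $n-t$,
\[
\varphi+\varphi'/\theta\ge\Bigl(2-\frac{n-1}{\tau}\Bigr)\varphi .
\]
The right side is negative only if $\tau<(n-1)/2$. In that case, using $(2\tau)^{n-2}/(n-2)!\le e^{2\tau}$, its modulus is at most
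\[
c\Bigl(\frac c\theta\Bigr)^{n-1}\frac{e^{-\tau}\tau^{n-2}}{(n-2)!}
\le2c\Bigl(\frac{c\sqrt e}{2\theta}\Bigr)^{n-1}\le2ce^{-(n-1)/6}\le2cq^2 .
\]
So $g''\ge-2cq^2$, which gives the first part of~\eqref{eq:almost}. There is an interval of length $n$, containing $0$, such that $g=0$ to its left and $g=y+\Delta$ to its right. Expanding $g$ from each end of that interval gives $g(y)\ge y^+-cq^2n^2$, and hence the second part.

\textbf{Step 2: a symmetric comparison.} Let $\delta=1/(8\theta)$, let $Z_i$ be $\delta$ times a sum of $i$ independent fair signs, and let $f_i(y)=\E(y-Z_i)^+$. As $\theta\to\infty$, $\theta\,\E Y^+\to1/e$, so $\E Y^+\ge2\delta$. It follows that $f_1(y)\le\E(y\pm Y)^+$. For $|y|\ge\delta$ this is Jensen's inequality, and for $|y|<\delta$ it holds because $f_1(y)\le\delta\le\E Y^+-\delta$. Averaging over $Z_i$, and using Jensen's inequality again,
\begin{equation}\label{eq:signs}
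f_i(y)\le f_{i+1}(y)\le\E f_i(y\pm Y).
\end{equation}

We claim that $A$ can be chosen so that
\begin{equation}\label{eq:dominate}
g\le f_N+\Delta+\varepsilon .
\end{equation}
Let $X=S_n-n\mu$. Since $v_1(y+\mu)\le y^++\Delta$, we have $g(y)\le\E(y-X)^++\Delta$. Both $X$ and $Z_N$ have mean zero, so it suffices to show that
\begin{equation}\label{eq:tails}
\E(\pm\theta X-t)^+\le\E(\theta Z_N-t)^++\theta\varepsilon\qquad\text{for }t\ge0 .
\end{equation}
For $|\lambda|\le1/2$, the second derivative of $\log\E e^{\lambda\theta Y}$ is at most $4$, by~\eqref{eq:moments} with $\theta(1+\lambda)$ in place of $\theta$. So the left side of~\eqref{eq:tails} is at most $\lambda^{-1}e^{2n\lambda^2-\lambda t}$ for $0<\lambda\le1/2$. Take $\lambda=t/(4n)$ if $t\ge\sqrt n$, and use $\E|\theta X|\le\sqrt n$ otherwise. This gives
\[
\E(\pm\theta X-t)^+\le4\sqrt n\,e^{-t^2/(8n)}\qquad\text{for }0\le t\le2n .
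\]
At $t=2n$ this is less than $\theta\varepsilon$, which settles all $t\ge2n$.

By Stirling's formula, a sum of $N$ signs takes each attainable value $s$ with probability at least $(2N)^{-1/2}e^{-s^2/N}$. Let $t\le2n$ and $A\ge1024$, and sum over $s\in[8t+\sqrt N,8t+2\sqrt N]$. We get $\E(\theta Z_N-t)^+\ge c_1\sqrt N e^{-128t^2/N}$ for an absolute constant $c_1>0$. So~\eqref{eq:tails} holds if also $c_1\sqrt A\ge4$.

\textbf{Step 3: an admissible function.} Let $m=n+1+N$, and continue the sequence $v_j$ by
\[
v_j(y+j\mu)=\begin{cases}\max\{g(y),f_{j-n-1}(y)\},&n+1<j\le m,\\ f_N(y),&j>m.\end{cases}
\]
Each $v_j$ with $j\ge1$ vanishes for $x<\max\{1,(j-n)/2\}$. Take $R=\sum_{j\ge1}v_j$, a locally finite sum. By~\eqref{eq:key} and~\eqref{eq:ab},
\[
a/K=\rho+\sum_{j\ge1}a_j,\qquad b/K=\sum_{j\ge1}b_j,
\]
where $a_j=T^+v_{j+1}-v_j$ and $b_j=T^-v_j-v_{j+1}$.

For $j\le n$ we have $b_j=0$ and, by~\eqref{eq:key}, $a_j=(T^-)^{j-1}\bigl(\nu/(c\theta)-\rho+T^-\rho\bigr)$. Hence
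\begin{equation}\label{eq:slack}
\rho+\sum_{j=1}^na_j=(T^-)^n\rho+\frac1{c\theta}\sum_{j=1}^n\nu^{*j}.
\end{equation}
Now $(T^-)^n\rho(x)\ge(q/\theta)\Pr(S_n\le x)$. Also $\nu\ge cq$ on $[0,1]$, so $\nu^{*j}(x)\ge cq\Pr(S_{j-1}\le x<S_j)$. Thus~\eqref{eq:slack} is at least $q/\theta$ for all $x>0$. For $x\ge n+1$ it equals $q/\theta+\Delta$.

For $n<j<m$, inequalities~\eqref{eq:almost} and~\eqref{eq:signs} give $a_j,b_j\ge-2\varepsilon$. (At $j=n+1$ we use that $g$ is within $\varepsilon$ of $\max\{g,f_0\}$.) For $j=m$, Jensen's inequality and~\eqref{eq:dominate} give $b_m\ge0$ and $a_m\ge-\Delta-\varepsilon$. Moreover $a_m\ge0$ for $x<n+1$, since $v_m$ vanishes there. For $j>m$, Jensen's inequality gives $a_j,b_j\ge0$. Altogether,
\[
a/K\ge q/\theta-(2N+1)\varepsilon,\qquad b/K\ge-2N\varepsilon .
\]
Finally, subtract $\kappa x\mathbf 1_{x\ge1}$ from $R$, where $\kappa=q/(4\theta)$. This lowers $a/K$ by at most $2\kappa$, and raises $b/K$ by at least $\kappa\mu$ for $x>1$. Since $N\varepsilon=O(\theta q^{3/2})=o(\kappa)$, the resulting $W=Q+KR$ is admissible.

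\textbf{Step 4: using resonance.} For $z\ge0$,
\[
2\mu\sum_{j\ge1}(z-j\mu)^+=z^2-\mu z+\omega(z),
\]
where $\omega$ is the even $\mu$-periodic function equal to $z(\mu-z)$ on $[0,\mu]$. Let $x\ge m$. Since $\mu+\delta\le1$, we have $v_j(x)=x-j\mu+\Delta=f_N(x-j\mu)+\Delta$ for every $1\le j\le m$. Taking $z=x-Z_N$ above, the quadratic terms in $W$ cancel, and
\[
W(x)=\text{constant}-(\theta\mu cq+K\kappa)x+c\theta\,\E\omega(x-Z_N).
\]
The last term is unchanged when $x$ is replaced by $k-x$, because $Z_N$ is symmetric and $k$ is a multiple of $\mu$. As $m=O(\theta)$, we have $k/2-1\ge m$ for large enough $C$. So $W(x)\ge W(k-x)$ on $[k/2-1,k/2)$, and Lemma~\ref{lem:glue} completes the proof.
\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{cor:set}
Let $\mathcal E_k$ be the set of $\theta$ for which even spacing is optimal. For all sufficiently large $k$:
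\begin{enumerate}
\item[(i)] $\sqrt{k-14}\le\inf\{\theta>0:\theta\notin\mathcal E_k\}\le\sqrt{8k}+11$;
\item[(ii)] $k/(C+3)\le\sup\mathcal E_k\le k+1$;
\item[(iii)] $\mathcal E_k$ has at least $\sqrt{k/8}-O(1)$ connected components.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $r(\theta)=k/\mu-k$ is continuous and strictly decreasing, since $d\mu/d\theta=\Var L$. Let $\theta_0=\sqrt{8k}+2$. For $\theta\ge\theta_0$ we have $r(\theta)=k/(\theta-1)+o(1)$ uniformly, and
\[
\theta^2\mu^3>(\theta-1)^3/\theta>(\theta-2)^2\ge8k .
\]
So on $[\theta_0,k/C]$, even spacing fails when $r$ has fractional part $1/2$, by Theorem~\ref{thm:fail}. It is optimal when $r$ is an integer, by Theorem~\ref{thm:res}. Across this interval $r$ falls from $\sqrt{k/8}+O(1)$ to $C+o(1)$. This gives (iii) and the lower bound in (ii). Also $r(\theta_0)-r(\theta_0+9)\to9/8>1$, which gives the upper bound in (i). The remaining bounds are Theorem~\ref{thm:exact} and Proposition~\ref{prop:extreme}.
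\end{proof}

\section{Approximately Optimal Strategies in High Danger}\label{sec:approx}

\subsection{A Searcher strategy from random tilings}

\begin{proposition}\label{prop:tiling}
For every $p$ and every integer $n>k$,
\[
V\ge\frac{(n-k)\,p^{1-1/n}}{(n!)^{1/n}}-(n-k-1)p .
\]
\end{proposition}
\begin{proof}
Choose $\delta>0$ with $\prod_{i=1}^n(1+i\delta)=1/p$, and define $l_i$ by $e^{\theta l_i}=1+i\delta$. Then $l_0=0$ and $l_1+\dots+l_n=k$.

Put the symbols $*,1,\dots,n-1$ in a uniformly random order. For each $i=1,\dots,n$, tile $[0,k]$ in this order. Give $*$ length $l_i$, give each symbol $j<i$ length $l_j$, and give each symbol $j\ge i$ length $l_{j+1}$. Let $I_i$ be the open tile of $*$. In passing from $i$ to $i+1$, the tile of $*$ grows and no other tile does, so $I_i\subset I_{i+1}$. The Searcher uses a search with $I(l_i)=I_i$ for all $i$.

For each $i$, the tiling is a uniformly random arrangement of $l_1,\dots,l_n$, and $I_i$ is its tile of length $l_i$. So $\sum_i\Pr(I_i\cap H=\emptyset)$ is the expected number of empty tiles in such an arrangement, which is at least $n-k$. By~\eqref{eq:payoff}, $V\ge p+(n-k)p\delta$. Finally $1/p\le n!\,(1+\delta)^n$, which gives the stated bound.
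\end{proof}

\begin{corollary}
The supremum over $p$ of the ratio of the adaptive value to $V$ lies between $(k+1)/e$ and $((k+1)!)^{1/(k+1)}$. In particular it is $k/e+O(\log k)$.
\end{corollary}
\begin{proof}
The adaptive value is $p^{k/(k+1)}$. Apply Proposition~\ref{prop:extreme}, Proposition~\ref{prop:tiling} with $n=k+1$, and Stirling's formula.
\end{proof}

\subsection{The asymptotic value}

\begin{theorem}\label{thm:asymptotic}
Let
\[
M=e\,\max_{n>k}\Bigl(1-\frac kn\Bigr)p^{1-1/n},
\]
where $n$ ranges over the integers. As $k\to\infty$, we have $V=(1+O(k^{-1/2}))M$ uniformly for $\theta\ge2\log k$.
\end{theorem}
\begin{proof}
Let $\Gamma=M/(ep)=\max_n(1-k/n)e^{\theta k/n}$. Taking $n=k+\lceil k/\theta\rceil$ shows that
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{e^{\theta-3}}{\theta+1}\qquad\text{if }\theta\le k+1 .
\end{equation}
Since $\Gamma$ increases with $\theta$, it follows that $p=O(Mk^{-2}\log k)$ for all $\theta\ge2\log k$.

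The function $(1-l)e^{\theta l}$ increases on $[0,1/2]$, so the maximizing $n$ is at most $2k$. Proposition~\ref{prop:tiling} and Stirling's formula now give $V\ge(1-O(k^{-1}\log k))M$.

For the upper bound, Proposition~\ref{prop:extreme} lets us assume that $\theta\le k+1$. We will construct a function $G$ whose increments over length $l$ are at least about $F(l)=1-\Gamma e^{-\theta l}$.

The function $\phi(n)=nF(k/n)$ is concave on $(0,\infty)$, and its maximum over the positive integers is $k$. Its real maximizer $n^*=k/l^*$ satisfies $e^{\theta l^*}=\Gamma(1+\theta l^*)$ and $\phi(n^*)=\theta k/(1+\theta l^*)\ge k$. With~\eqref{eq:Gamma}, and for $\theta\ge6$, these imply
\[
1-4/\theta\le l^*\le1-1/\theta .
\]
Let $n_1=\lfloor n^*\rfloor\ge k$, $n_2=n_1+1$ and $l_i=k/n_i\le1$. Then $|l_i-l^*|\le1/(k+1)\le1/\theta$. So the tangent to $F$ at $l_i$ is
\[
\psi_i(l)=1+s_i(l-l_i-1/\theta),\qquad\text{where }\ s_i=\frac{\theta e^{-\theta(l_i-l^*)}}{1+\theta l^*}\in[1/3,6].
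\]
Put $\psi=\min(\psi_1,\psi_2)\ge F$ and
\[
G_0(x)=\sup_{n=0,1,2,\dots}\ \min_{i=1,2}\ \bigl(n\psi_i(0)+s_ix\bigr).
\]
The line $n\mapsto n\psi_i(0)+s_ik$ is tangent to $\phi$ at $n_i$. It is non-decreasing for $i=1$ and non-increasing for $i=2$. Hence $G_0(k)\le k$. Also $G_0(0)\ge0$, and the difference quotients of $G_0$ lie in $[1/3,6]$. Replacing $n$ by $n+1$ shows that $G_0(x+l)\ge G_0(x)+\psi(l)$.

Let $\eta=\sqrt k/\theta$, $\varepsilon=6\eta/k$ and
\[
G(x)=\frac1{(1+\varepsilon)\eta}\int_0^\eta G_0(x+z)\,dz .
\]
Then $G$ is strictly increasing, $G(k)-G(0)\le k$, and $G'$ is $(6/\eta)$-Lipschitz. Moreover
\begin{equation}\label{eq:increments}
G(x+l)-G(x)\ge\frac{\psi(l)}{1+\varepsilon}\ge1-\varepsilon-\Gamma e^{-\theta l}.
\end{equation}

Fix a search, and let $d$ be the length with $G[d]=1$. The first inequality in~\eqref{eq:increments} shows that $d\le1+1/\theta+3\varepsilon$, so $\theta d\le\theta+2$ for large $k$. Let $\Lambda$ have density proportional to $e^{\theta l}$ on $[0,d]$. Rescaling~\eqref{eq:moments} gives $\E\Lambda\ge d-1/\theta$ and $\Var\Lambda\le1/\theta^2$. By Lemma~\ref{lem:hider} and~\eqref{eq:increments}, the payoff against $h_G$ is at most
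\begin{align*}
p+pe^{\theta d}\,\E(1-G[\Lambda])
&\le p+pe^{\theta d}\Bigl(\Gamma e^{1-\theta d}+\varepsilon+\frac3{\eta\theta^2}\Bigr)\\
&\le p+M+\frac{9pe^{\theta+2}}{\theta\sqrt k}.
\end{align*}
By~\eqref{eq:Gamma}, the last term is $O(M/\sqrt k)$.
\end{proof}

For large $k$ we have $2\log k\le\sqrt{k-14}$, so Theorems~\ref{thm:exact} and~\ref{thm:asymptotic} together cover every $p$. Resonance is also visible in the leading term. If $\theta=xk$ for a fixed $x>0$, then as $k\to\infty$,
\[
\frac VU\longrightarrow\max_{m=1,2,\dots}mx\,e^{1-mx}.
\]
This limit equals $1$ precisely when $1/x$ is an integer.

\section{Conclusion}\label{sec:conc}

Against a non-adaptive Searcher, even spacing is exactly optimal over a wide range of $p$. For large $k$ it first fails when $\log(1/p)$ is of order $k^{3/2}$, and it is last optimal when $\log(1/p)$ is of order $k^2$. No single threshold separates the two behaviors.

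We have not found the exact value when even spacing fails, nor the endpoints of the components of $\mathcal E_k$. The first failure occurs at a value of $\theta$ between about $\sqrt k$ and $\sqrt{8k}$, and the correct constant is open. Our constant $C$ is large, so Theorem~\ref{thm:res} leaves the last $O(1)$ resonant values undecided. It would also be interesting to know how much of this behavior persists in the discrete game on a long cycle.

\end{document}
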